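\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[headings]{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathcal C}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathcal M}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[A short proof of the LLN for sparse neural networks]{A short proof of the law of large numbers for one-layer neural networks with sparse connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The law of large numbers of Hirsch, Neumann and Schmidt for sparse one-layer networks trained by stochastic gradient descent is proved by showing that the networks form a Cauchy sequence in an $L^1$-space. Neither tightness nor a prior construction of the limit is needed, and the convergence is obtained almost surely.
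\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
The output of an artificial neural network with one hidden layer depends on its neurons only through their empirical distribution. If $N$ neurons are trained by a number of steps of stochastic gradient descent (SGD) proportional to $N$, then this distribution becomes deterministic as $N \to \infty$. Sirignano and Spiliopoulos~\cite{ss} proved such a law of large numbers (LLN) for fully connected networks. Hirsch, Neumann and Schmidt~\cite{hns} extended it to networks in which each neuron sees only a prescribed subset of the inputs. Both papers assume only finitely many moments of the data and allow unbounded initial output weights, so that the drift is not globally Lipschitz. We give a short and self-contained proof of the main theorem of~\cite{hns} under its original assumptions. The proof also improves convergence in distribution to almost sure convergence in the Wasserstein distance, uniformly on bounded time intervals.

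Two methods are in use for results of this kind. The first one, followed in~\cite{dgmn,hns,ss}, proves tightness in a Skorokhod space, identifies the accumulation points, and shows that the limit equation has only one solution. It is the only method that we know to have been carried out under the assumptions of~\cite{hns}. The second one goes back to the coupling in~\cite{sznitman}. It first solves the limit equation and then compares the neurons with independent copies of the limit process. This gives rates of convergence~\cite{mmm,mmn}, but under stronger assumptions. For instance, \cite{mmm} requires bounded responses, bounded initial output weights and sub-Gaussian gradients.

Here, the networks are compared with each other. We realize all of them in one space $L^1$, where SGD is a noisy Euler scheme for a single ordinary differential equation (ODE). A martingale estimate removes the noise, and Gr\"onwall's lemma shows that approximate solutions of the ODE form a Cauchy sequence. The latter step gives at once the existence of the limit, the convergence, and the fact that the limit is deterministic. The evolution equation then follows from the chain rule. No tightness criterion, fixed point theorem, auxiliary particle system or uniqueness theorem for measure-valued equations is used.

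Each of the ingredients has precedents. Representing measures by random variables on a fixed space is the lifting of Lions~\cite{card}. For networks it appears as the neuronal embedding of Nguyen and Pham~\cite{np}, and stochastic Euler schemes for dissipative evolutions of measures are studied in~\cite{css}. Constructing a solution from approximate ones is Cauchy's polygon method, and Wasserstein stability for mean-field equations is due to Dobrushin~\cite{dobrushin}. The noise is treated as is customary in stochastic approximation~\cite{benaim}. The truncation that trades an exponential moment for a log-Lipschitz bound is used by Bolley, Ca\~nizo and Carrillo~\cite{bcc} and, in the form closest to ours, by Erny~\cite{erny}; see~\cite{ppp} for a related stability result for gradient flows of networks. Our contribution is to combine these ideas so that the remaining steps of the known proofs become unnecessary.

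Section~\ref{sec:main} recalls the model and states the theorem. Section~\ref{sec:outline} deduces it from two propositions, on stability (Section~\ref{sec:stab}) and consistency (Section~\ref{sec:cons}). Section~\ref{sec:uniq}, which is not needed for the theorem, shows that the evolution equation characterizes the limit.

\section{Definitions and main result}
\label{sec:main}
Fix an input dimension $d \ge 1$, a learning rate $\alpha > 0$, a time horizon $T > 0$ and a twice differentiable activation function $\sigma\colon \R \to \R$ such that $\sigma$, $\sigma'$ and $\sigma''$ are bounded. A \emph{pruning} is a set $\xi \subseteq \{1, \dots, d\}$. We identify it with its indicator vector and put $x(\xi) = (x_1\xi_1, \dots, x_d\xi_d)$ for $x \in \R^d$. Given a family $\CC$ of admissible prunings, a neuron is a point $\theta = (c, w, \xi)$ of
$$S = \R \times \R^d \times \CC \subseteq \R^{1 + 2d}.$$
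This closed set carries the Euclidean metric and is the disjoint union of the sets $S_\xi = \R^{1 + d} \times \{\xi\}$. We write $\MM(S)$ for the probability measures on $S$, $\lan f, \mu\ran$ for the integral of $f$ with respect to $\mu$, and $\LL(\cdot)$ for the law of a random variable. The Wasserstein distance $W_1(\mu, \mu')$ is the minimal mean of $|\theta - \theta'|$ over all couplings of $\mu$ and $\mu'$. The space $C_b^2(S)$ consists of the functions that are bounded and $C^2$ with bounded derivatives on each $S_\xi$, and $\nabla f = (\partial_c f, \nabla_w f, 0)$.

For $x \in \R^d$, $y \in \R$ and $\mu \in \MM(S)$ with $\lan |c|, \mu \ran < \infty$, let
$$h_x(\theta) = c\,\sigma(x^\top w), \qquad v_x(\theta) = \big(\sigma(x^\top w),\, c\,\sigma'(x^\top w)x(\xi),\, 0\big), \qquad g(x, y, \mu) = \alpha\big(y - \lan h_x, \mu\ran\big).$$
Thus, $\lan h_x, \mu\ran$ is the output of a network whose neurons have empirical distribution $\mu$. The training data $\{(X_k, Y_k)\}_{k \ge 0}$ are independent and identically distributed (iid) copies of a random vector $(X, Y)$. A network of $N$ neurons $\theta_k^i = (c_k^i, w_k^i, \xi^i)$, $i \le N$, is trained by the SGD recursion
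\begin{equation}
\label{eq:sgd}
\theta_{k + 1}^i = \theta_k^i + \frac1N\, g(X_k, Y_k, \nu_k^N)\, v_{X_k}(\theta_k^i), \qquad \text{where } \nu_k^N = \frac1N \sum_{i \le N}\delta_{\theta_k^i}.
\end{equation}
We put $\mu_t^N = \nu^N_{\lfloor Nt\rfloor}$ and define the drift
$$A(\theta; \mu) = \E\big[g(X, Y, \mu)\, v_X(\theta)\big],$$
where the expectation acts on $(X, Y)$ only. In the notation of~\cite{hns}, $A = (A_{\mathsf c}, A_{\mathsf w}, 0)$.

The prunings $\xi^1, \xi^2, \ldots \in \CC$ are deterministic. The initial weights are $c_0^i$ and $w_0^i = \tilde w^i(\xi^i)$. They are independent of the training data, as is implicit in~\cite{hns}. The two conditions of that paper are as follows.
\begin{itemize}
\item[{\bf (E)}] For each $\xi \in \CC$, the proportion $N^{-1}\#\{i \le N : \xi^i = \xi\}$ tends to a limit $p_\xi > 0$.
\item[{\bf (M)}] $\{c_0^i\}_{i \ge 1}$ and $\{\tilde w^i\}_{i \ge 1}$ are two independent iid sequences, and there is $q > 0$ such that $e^{q|c_0^1|}$, $|\tilde w^1|^4$, $|X|^6$ and $Y^6$ are integrable.
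\end{itemize}
Let $\bar\mu_0 = \sum_{\xi \in \CC} p_\xi\, \LL\big(c_0^1, \tilde w^1(\xi), \xi\big)$. If the initial weights are left unpruned, that is, $w_0^i = \tilde w^i$, then $\tilde w^1(\xi)$ is replaced by $\tilde w^1$ in this formula and nothing else changes.

\begin{theorem}[Quenched LLN]
\label{thm:lln}
Assume {\bf (E)} and {\bf (M)}. Then, there is a deterministic continuous path $\{\bar\mu_t\}_{t \le T}$ in $\MM(S)$, starting at $\bar\mu_0$, such that almost surely
\begin{equation}
\label{eq:conv}
\lim_{N \to \infty}\, \sup_{t \le T} W_1(\mu_t^N, \bar\mu_t) = 0.
\end{equation}
It has the form
\begin{equation}
\label{eq:dec}
\bar\mu_t = \sum_{\xi \in \CC} p_\xi\, \bar\mu_{t, \xi}
\end{equation}
with probability measures $\bar\mu_{t, \xi}$ on $S_\xi$. For all $f \in C_b^2(S)$ and $t \le T$,
\begin{equation}
\label{eq:evol}
\frac{\dd}{\dd t}\lan f, \bar\mu_t\ran = \lan A(\cdot\,; \bar\mu_t) \cdot \nabla f, \bar\mu_t\ran.
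\end{equation}
\end{theorem}

Since $W_1$ dominates the bounded Lipschitz metric, \eqref{eq:conv} implies that $\mu^N \to \bar\mu$ in the Skorokhod space $D([0, T], \MM(S))$, almost surely and hence in distribution. Therefore, Theorem~\ref{thm:lln} contains~\cite[Theorem~1]{hns}.

\section{Outline of proof}
\label{sec:outline}
We first freeze the initial weights. Let $\varphi$ be $\bar\mu_0$-integrable. By {\bf (E)} and the strong LLN within each class $\{i : \xi^i = \xi\}$, we have $\lan \varphi, \mu_0^N\ran \to \lan \varphi, \bar\mu_0\ran$ almost surely. We apply this to $|\theta|$, to $e^{q|c|}$ and to a countable convergence-determining family. Weak convergence together with convergence of the first absolute moments is equivalent to convergence in $W_1$, see~\cite[Theorem~6.9]{villani}. Hence, almost surely,
\begin{equation}
\label{eq:init}
W_1(\mu_0^N, \bar\mu_0) \to 0 \qquad\text{and}\qquad \sup_{N \ge 1}\, \lan e^{q|c|}, \mu_0^N\ran < \infty.
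\end{equation}
By independence and Fubini's theorem, it suffices to prove Theorem~\ref{thm:lln} for deterministic initial weights satisfying~\eqref{eq:init}, with a limit that does not depend on them. From now on, only the training data are random.

Next, we place all networks on one space. Equip $I = S \times [0, 1)$ with the probability measure $\lambda = \bar\mu_0 \otimes \mathrm{Leb}$, let $L = L^1(\lambda; \R^{1 + 2d})$ with norm $\|\cdot\|$, and define $\bar U_0 \in L$ by $\bar U_0(\theta, r) = \theta$. An optimal coupling of $\bar\mu_0$ and $\mu_0^N$ splits $\bar\mu_0$ into $N$ parts of mass $1/N$ and moves the $i$th part to $\theta_0^i$. The densities $\pi_1, \dots, \pi_N$ of these parts with respect to $\bar\mu_0$ sum to 1. Cut $[0, 1)$ into consecutive intervals of lengths $\pi_1(\theta), \dots, \pi_N(\theta)$, and let $i_N(\theta, r)$ be the index of the interval containing $r$. Then, $i_N$ is uniform on $\{1, \dots, N\}$ under $\lambda$, and the function $U_t^N = \theta_{\lfloor Nt\rfloor}^{i_N} \in L$ satisfies
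\begin{equation}
\label{eq:lift}
\LL(U_t^N) = \mu_t^N \qquad\text{and}\qquad \|U_0^N - \bar U_0\| = W_1(\mu_0^N, \bar\mu_0).
\end{equation}
Laws of elements of $L$ are always taken under $\lambda$.

For $K > 0$, let $E_K$ be the set of all $S$-valued $U \in L$ with $\lan e^{q|c|}, \LL(U)\ran \le K$. It is closed in $L$ by Fatou's lemma. For $U \in E_K$, put
$$F(U) = A\big(U; \LL(U)\big).$$
Lemma~\ref{lem:lip} below shows that $F\colon E_K \to L$ is bounded and uniformly continuous. We call c\`adl\`ag paths $V^N\colon [0, T] \to L$, $N \ge 1$, an \emph{approximating sequence} if they all take values in one set $E_K$ and if their \emph{defects}
$$\e_N = \sup_{t \le T}\Big\|V_t^N - \bar U_0 - \int_0^t F(V_s^N)\,\dd s\Big\|$$
tend to 0. The integral is a Riemann integral in $L$. This notion refers neither to the realization of the initial weights nor to that of the data.

\begin{proposition}[Stability]
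\label{prop:stab}
Every approximating sequence converges in $L$, uniformly on $[0, T]$, and all such sequences have the same limit $\bar U$. The limit is a continuously differentiable path in some $E_K$, starts at $\bar U_0$ and solves $\frac{\dd}{\dd t}\bar U_t = F(\bar U_t)$.
\end{proposition}

\begin{proposition}[Consistency]
\label{prop:cons}
Almost surely, $\{U^N\}_{N \ge 1}$ is an approximating sequence.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lln}]
By Propositions~\ref{prop:stab} and~\ref{prop:cons}, almost surely $U^N$ converges uniformly to a path $\bar U$ that depends neither on the data nor on the frozen initial weights. Put $\bar\mu_t = \LL(\bar U_t)$. Since $W_1(\LL(U), \LL(V)) \le \|U - V\|$, the path $\bar\mu$ is continuous and~\eqref{eq:conv} holds. The $\xi$-component of $F$ vanishes, so that the $\xi$-component of $\bar U_t$ does not depend on $t$. Thus, $\bar\mu_t(S_\xi) = p_\xi$, which is~\eqref{eq:dec}.

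Finally, $\bar U_{t + u}$ and $\bar U_t + uF(\bar U_t)$ have the same $\xi$-component and differ by $o(u)$ in $L$. As $f$ is Lipschitz on each $S_\xi$, it follows that
$$\frac{\lan f, \bar\mu_{t + u}\ran - \lan f, \bar\mu_t\ran}u = \int_I \frac{f(\bar U_t + uF(\bar U_t)) - f(\bar U_t)}u\,\dd\lambda + o(1).$$
The integrand is dominated by $|F(\bar U_t)| \sup|\nabla f|$ and tends to $F(\bar U_t) \cdot \nabla f(\bar U_t)$ as $u \to 0$. This proves~\eqref{eq:evol}.
\end{proof}

\section{Stability}
\label{sec:stab}
The only obstacle to a Lipschitz bound for $F$ is the factor $c$ in $h_x$ and $v_x$. We cut it off at a level of order $R$ and use the exponential moment for the remainder.

\begin{lemma}[Log-Lipschitz bound]
\label{lem:lip}
For every $K > 0$, there is $C_K > 0$ such that for all $U, V \in E_K$ and $R \ge 1$,
$$\|F(U)\| \le C_K \qquad\text{and}\qquad \|F(U) - F(V)\| \le C_K\big(R\,\|U - V\| + e^{-R}\big).$$
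\end{lemma}

\begin{proof}
In this proof, $C$ denotes constants depending only on $K$, $q$, $d$, $\alpha$ and $\sigma$. Fix $(x, y)$ and put $m = 1 + |x|$. The function $h_x$ and the coordinates of $v_x$ all have the form $\varphi(w, \xi)$ or $c\,\varphi(w, \xi)$, where $\varphi$ is bounded by $Cm$ and has Lipschitz constant at most $Cm^2$. Hence, for $\theta = (c, w, \xi)$ and $\theta'$ in $S$, and with $\Delta = |\theta - \theta'|$,
\begin{equation}
\label{eq:point}
|h_x(\theta) - h_x(\theta')| + |v_x(\theta) - v_x(\theta')| \le Cm^2\big(\Delta + |c|(\Delta \wedge 1)\big) \le Cm^2\big(R\Delta + e^{q|c| - R}\big),
\end{equation}
where the last step uses $q|c| \le R + e^{q|c| - R}$. Inserting $U$ and $V$ and integrating over $I$ gives
$$\big|g(x, y, \LL(U)) - g(x, y, \LL(V))\big| + \|v_x(U) - v_x(V)\| \le Cm^2\big(R\,\|U - V\| + e^{-R}\big).$$
Moreover, $\lan |c|, \LL(U)\ran \le K/q$ implies that $|g(x, y, \LL(U))| \le C(1 + |y|)$ and $\|v_x(U)\| \le Cm$, and likewise for $V$. Therefore, the product $U \mapsto g(x, y, \LL(U))\,v_x(U)$ satisfies both asserted bounds with $C(1 + |y|)m^3$ in place of $C_K$. It remains to take the expectation over $(X, Y)$, noting that $\E[(1 + |Y|)(1 + |X|)^3] < \infty$ by {\bf (M)}.
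\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Let $\{V^N\}_{N \ge 1}$ be an approximating sequence in $E_K$. Put $\tau = 1/(2C_K)$ and $\Delta_t = \|V_t^M - V_t^N\|$. For $s \le t \le (s + \tau) \wedge T$ and $R \ge 1$, Lemma~\ref{lem:lip} yields
$$\Delta_t \le \Delta_s + 2\e_M + 2\e_N + e^{-R} + C_KR\int_s^t \Delta_u\,\dd u.$$
Hence, by Gr\"onwall's lemma,
$$\Delta_t \le (\Delta_s + 2\e_M + 2\e_N)\,e^{R/2} + e^{-R/2}.$$
Let first $M, N \to \infty$ and then $R \to \infty$. We see that if $\Delta_s \to 0$, then $\Delta_t \to 0$ uniformly on $[s, (s + \tau) \wedge T]$. Since $\Delta_0 \le \e_M + \e_N$, finitely many such steps show that $\{V^N\}_{N \ge 1}$ is uniformly Cauchy on $[0, T]$.

The limit $\bar U$ takes values in the closed set $E_K$, on which $F$ is uniformly continuous by Lemma~\ref{lem:lip}. Thus, $\e_N \to 0$ gives $\bar U_t = \bar U_0 + \int_0^t F(\bar U_s)\,\dd s$. In particular, $\bar U$ is continuous, and then continuously differentiable with derivative $F(\bar U_t)$. Finally, interlacing two approximating sequences produces a third one, with the larger of the two values of $K$. As it converges, the two limits agree.
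\end{proof}

\section{Consistency}
\label{sec:cons}
We have to show that the paths $U^N$ stay in one set $E_K$ and that the noise of SGD averages out. Both follow from a bound on the largest displacement of an output weight,
$$b_k = \max_{i \le N}|c_k^i - c_0^i|.$$
It is a variant of the a priori bounds in~\cite{hns} and~\cite[Lemma~2.1]{ss}. In this section, $n = \lfloor NT\rfloor$, and $C$ denotes deterministic constants that may depend on the supremum in~\eqref{eq:init} but not on $N$, $k$ or $i$.

\begin{lemma}[Displacement of output weights]
\label{lem:disp}
The random variables $Z_N = \max_{k \le n}b_k$ satisfy $\sup_N \E Z_N^6 < \infty$ and, almost surely, $\sup_N Z_N < \infty$.
\end{lemma}

\begin{proof}
By~\eqref{eq:init}, we have $\lan |c|, \nu_k^N\ran \le C + b_k$. Since $\sigma$ is bounded, this gives
\begin{equation}
\label{eq:res}
|g(X_k, Y_k, \nu_k^N)| \le C(1 + |Y_k| + b_k).
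\end{equation}
Thus, $b_{k + 1} \le (1 + C/N)\,b_k + (C/N)(1 + |Y_k|)$ by~\eqref{eq:sgd}. Iterating from $b_0 = 0$, we obtain
$$Z_N \le \frac{Ce^{CT}}N\sum_{k < n}(1 + |Y_k|).$$
The two claims follow from Minkowski's inequality and the strong LLN, respectively.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cons}]
For $t \le T$, we have $\lan e^{q|c|}, \mu_t^N\ran \le e^{qZ_N}\lan e^{q|c|}, \mu_0^N\ran$. By~\eqref{eq:init} and Lemma~\ref{lem:disp}, there is almost surely a finite random $K$ such that all paths $U^N$ take values in $E_K$.

To estimate the defects, put
$$B_k^i = g(X_k, Y_k, \nu_k^N)\,v_{X_k}(\theta_k^i), \qquad D_k^i = B_k^i - A(\theta_k^i; \nu_k^N), \qquad \eta_N = \frac1N\sum_{i \le N}\max_{\ell \le n}\Big|\frac1N\sum_{k < \ell}D_k^i\Big|.$$
Summing~\eqref{eq:sgd} over $k < \ell = \lfloor Nt\rfloor$ gives
$$U_t^N = U_0^N + \int_0^{\ell/N}F(U_s^N)\,\dd s + \frac1N\sum_{k < \ell}D_k^{i_N}.$$
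As $i_N$ is uniform, the last term has norm at most $\eta_N$. Hence, by~\eqref{eq:lift} and Lemma~\ref{lem:lip}, the defect of $U^N$ is at most $W_1(\mu_0^N, \bar\mu_0) + C_K/N + \eta_N$. It remains to show that $\eta_N \to 0$ almost surely.

By~\eqref{eq:res} and $|c_k^i| \le |c_0^i| + b_k$,
$$|B_k^i| \le C(1 + |c_0^i|)(1 + b_k)^2(1 + |X_k|)(1 + |Y_k|).$$
The neurons at step $k$, and thus $b_k$, are functions of $\{(X_j, Y_j)\}_{j < k}$ and are independent of $(X_k, Y_k)$. Therefore, Lemma~\ref{lem:disp} and {\bf (M)} give $\E|B_k^i|^3 \le C(1 + |c_0^i|)^3$ for $k < n$. For the same reason, $A(\theta_k^i; \nu_k^N)$ is the conditional expectation of $B_k^i$ given $\{(X_j, Y_j)\}_{j < k}$. So, $\{D_k^i\}_{k < n}$ is a martingale difference sequence with $\E|D_k^i|^3 \le 8\,\E|B_k^i|^3$. Applying first Burkholder's inequality~\cite{burkholder} and then Jensen's inequality, we get
$$\E\max_{\ell \le n}\Big|\sum_{k < \ell}D_k^i\Big|^3 \le C\,\E\Big(\sum_{k < n}|D_k^i|^2\Big)^{3/2} \le C\sqrt n\sum_{k < n}\E|D_k^i|^3 \le CN^{3/2}(1 + |c_0^i|)^3.$$
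By Jensen's inequality for the average over $i$ and by~\eqref{eq:init}, it follows that $\E\eta_N^3 \le CN^{-3/2}$. Thus, $\sum_N \eta_N^3$ is almost surely finite, and $\eta_N \to 0$.
\end{proof}

This completes the proof of Theorem~\ref{thm:lln}.

\section{Uniqueness}
\label{sec:uniq}
In~\cite{hns}, uniqueness for~\eqref{eq:evol} is a step towards the LLN. We have not used it, but it can be recovered from Proposition~\ref{prop:stab}. Recall that $A(\cdot\,; \mu)$ is defined when $\lan |c|, \mu\ran < \infty$.

\begin{proposition}[Uniqueness]
\label{prop:uniq}
Let $\{\rho_t\}_{t \le T}$ be a weakly continuous path in $\MM(S)$ with $\rho_0 = \bar\mu_0$ and $\int_0^T\lan |c|, \rho_t\ran\,\dd t < \infty$. If $\rho$ satisfies the time-integrated form of~\eqref{eq:evol} for all $f \in C_b^2(S)$, then $\rho = \bar\mu$.
\end{proposition}

We use the method of characteristics for linear equations, in the following form~\cite[Proposition~8.1.8]{ags}. Let $a_t(z)$ be a Borel vector field on a Euclidean space that is bounded and Lipschitz in $z$ on every ball, uniformly in $t \le T$. Let $\rho$ be a weakly continuous path of probability measures that solves $\partial_t\rho_t + \operatorname{div}(a_t\rho_t) = 0$ in the sense of distributions, with $\int_0^T\lan |a_t|, \rho_t\ran\,\dd t < \infty$. Then, the flow $\Phi_t$ of $a$ exists on $[0, T]$ for $\rho_0$-almost every starting point, and $\rho_t$ is the image of $\rho_0$ under $\Phi_t$.

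\begin{proof}[Proof of Proposition~\ref{prop:uniq}]
Put $a_t = A(\cdot\,; \rho_t)$. Its $c$-component is bounded by $C(1 + \lan |c|, \rho_t\ran)$. Testing with $f = j\arctan(\sqrt{1 + c^2}/j)$, for which $|\partial_cf| \le 1$, and letting $j \to \infty$ shows that $\sup_{t \le T}\lan |c|, \rho_t\ran < \infty$. Hence, uniformly in $t$, the $c$-component of $a_t$ is bounded, $|a_t(\theta)| \le C(1 + |c|)$, and $a_t$ is locally Lipschitz by~\eqref{eq:point}. Testing with the indicator of $S_\xi$ gives $\rho_t(S_\xi) = p_\xi$. Thus, the quoted result applies on each $S_\xi$ and shows that $V_t = \Phi_t(\bar U_0)$ has law $\rho_t$.

By the bounds on $a_t$, the path $V$ is Lipschitz in $L$ and stays in some $E_K$. Its defect is zero because $a_t(V_t) = F(V_t)$. So, the constant sequence $V, V, \dots$ is approximating, and Proposition~\ref{prop:stab} gives $V = \bar U$.
\end{proof}

\begin{thebibliography}{99}

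\bibitem{ags}
L.~Ambrosio, N.~Gigli and G.~Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
Birkh\"auser, Basel, 2nd edition, 2008.

\bibitem{benaim}
M.~Bena\"im.
Dynamics of stochastic approximation algorithms.
In \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math.~1709, pages 1--68. Springer, Berlin, 1999.

\bibitem{bcc}
F.~Bolley, J.~A. Ca\~nizo and J.~A. Carrillo.
Stochastic mean-field limit: non-Lipschitz forces and swarming.
\emph{Math. Models Methods Appl. Sci.}, 21:2179--2210, 2011.

\bibitem{burkholder}
D.~L. Burkholder.
Distribution function inequalities for martingales.
\emph{Ann. Probab.}, 1:19--42, 1973.

\bibitem{card}
P.~Cardaliaguet.
\emph{Notes on Mean Field Games} (from P.-L. Lions' lectures at the Coll\`ege de France), 2013.

\bibitem{css}
G.~Cavagnari, G.~Savar\'e and G.~E. Sodini.
Stochastic Euler schemes and dissipative evolutions in the space of probability measures.
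arXiv:2505.20801, 2025.

\bibitem{dgmn}
A.~Descours, A.~Guillin, M.~Michel and B.~Nectoux.
Law of large numbers and central limit theorem for wide two-layer neural networks: the mini-batch and noisy case.
arXiv:2207.12734, 2022.

\bibitem{dobrushin}
R.~L. Dobrushin.
Vlasov equations.
\emph{Funct. Anal. Appl.}, 13:115--123, 1979.

\bibitem{erny}
X.~Erny.
Well-posedness and propagation of chaos for McKean--Vlasov equations with jumps and locally Lipschitz coefficients.
arXiv:2102.06472, 2021.

\bibitem{hns}
C.~Hirsch, M.~Neumann and V.~Schmidt.
Asymptotic properties of one-layer artificial neural networks with sparse connectivity.
arXiv:2112.00732, 2021.

\bibitem{mmm}
S.~Mei, T.~Misiakiewicz and A.~Montanari.
Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit.
arXiv:1902.06015, 2019.

\bibitem{mmn}
S.~Mei, A.~Montanari and P.-M. Nguyen.
A mean field view of the landscape of two-layers neural networks.
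arXiv:1804.06561, 2018.

\bibitem{np}
P.-M. Nguyen and H.~T. Pham.
A rigorous framework for the mean field limit of multilayer neural networks.
arXiv:2001.11443, 2020.

\bibitem{ppp}
R.~Petit, C.~Poon and G.~Peyr\'e.
On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities.
arXiv:2605.10775, 2026.

\bibitem{ss}
J.~Sirignano and K.~Spiliopoulos.
Mean field analysis of neural networks: a law of large numbers.
\emph{SIAM J. Appl. Math.}, 80:725--752, 2020.

\bibitem{sznitman}
A.-S. Sznitman.
Topics in propagation of chaos.
In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Math.~1464, pages 165--251. Springer, Berlin, 1991.

\bibitem{villani}
C.~Villani.
\emph{Optimal Transport: Old and New}.
Springer, Berlin, 2009.

\end{thebibliography}

\end{document}
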